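\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proc}{Procedure}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\diam}{\operatorname{diam}}

\title{Learning Nothing but the Model on Networks\\ with One Secure Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function sharing lets a network of agents minimize a sum of private objectives after a single round of secure messages between neighbors. Everything sent afterwards may be public. The method hides the individual objectives but exposes their sum, which can determine the pooled data. We determine exactly when the same architecture can hide everything except the minimizer. For objectives given with finite precision, perfect privacy against $t$ passive adversaries is achievable for every problem if and only if the network has vertex connectivity at least $t+1$ and minimum degree at least $2t$. The result holds for arbitrary functions of the inputs. It therefore extends perfectly secure two-round computation from the complete graph to every graph on which it is possible. The same two conditions give statistical security with abort against Byzantine agents. If some agent has degree below $2t$, the exposure of the sum cannot be avoided. A second secure round replaces the degree condition by an honest majority. It follows that wherever general private computation is possible, it takes at most two rounds more than the diameter. The constant two is optimal.
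\end{abstract}

\section{Introduction}

Agents that train a model together would like to disclose the model and nothing else. Gade and Vaidya \cite{GV} proposed \emph{function sharing} for this task. Each agent sends random functions to its neighbors, once, and uses the functions sent and received to mask its objective. The masks cancel in the sum, and the optimization then runs in full view of the adversary. If the vertex connectivity exceeds $t$, no coalition of $t$ agents can tell how the sum of the other objectives is divided among their owners.

The sum itself is not protected \cite[Remarks 4 and 5]{GV}, and it usually says far more than its minimizer does. Gupta, Gade, Chopra and Vaidya \cite{GGCV} gave a statistical analysis of function sharing. They named a protocol revealing only the minimizer as the ideal, and set it aside as difficult. This report answers the resulting question: \emph{on which networks does one secure exchange between neighbors suffice to learn the model and nothing else?}

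Earlier work on secure computation falls into three groups. The first allows unrestricted interaction. Every function can then be computed privately given an honest majority and connectivity $t+1$ \cite{BGW,CCD,DDWY}; see \cite{NP} for general adversaries. These protocols route secrets along disjoint paths, which may be much longer than the diameter. Parter and Yogev \cite{PY} compile distributed algorithms into private ones under a bandwidth limit, for $t=1$, with a multiplicative overhead in rounds.

The second group minimizes rounds on the complete graph. Applebaum, Brakerski and Tsabary \cite{ABT18} proved that two rounds give perfect privacy for every function under an honest majority; see also \cite{GIS,LLW}, and \cite{ABT19} for active adversaries. Theirs is the closest earlier theorem. It needs a private link between every two agents. In a sparse graph, agents at distance three or more still have independent views after one exchange, yet their values must be multiplied.

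The third group removes interaction. The protocols of \cite{NIMPC,HIJKR} use correlated randomness from a trusted dealer. In the non-interactive case they also let a coalition evaluate the function on all choices of its own inputs, which for optimization discloses the aggregate again. Additive randomized encodings \cite{HIKR} reduce a function to a sum. Bitansky, Erabelli, Garg and Ishai \cite{BEGI} constructed statistical encodings of all functions that protect against an outside observer. Perfect encodings do not exist in general, even for two parties \cite{HIKR}.

\subsection{Contributions}
\begin{enumerate}
\item We prove that one secure exchange suffices for every function, with perfect privacy, exactly when the connectivity exceeds $t$ and every agent has at least $2t$ neighbors. With two or more exchanges, the degree condition becomes an honest majority (Theorem~\ref{th:main}). The cost is polynomial for branching programs and for least squares.
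\item Under the same conditions, one exchange gives statistical security with abort against $t$ Byzantine agents (Theorem~\ref{th:active}).
\item Below the degree threshold, every one-exchange protocol that is private in the sense of \cite{GV} exposes the aggregate (Theorem~\ref{th:leak}). On such graphs, the leak in function sharing is forced by the architecture.
\item With no bandwidth limit, perfect privacy costs at most two rounds beyond the diameter, and sometimes exactly two (Theorem~\ref{th:rounds}).
\end{enumerate}
The main new tool is Procedure~\ref{p:remote}. It multiplies the values of two arbitrarily distant agents without waiting for any message to travel between them. Its privacy rests on a simple count. Among $t+1$ disjoint paths, those that a coalition misses outnumber those that it meets twice.

\subsection{Organization}
Section~\ref{s:model} gives the model and Section~\ref{s:alg} the algorithm. Section~\ref{s:res} proves the guarantees and the matching impossibility results. Section~\ref{s:rounds} treats round complexity.

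\subsection{Notation}
The agents $\V=\{1,\dots,S\}$ form a connected undirected graph $\G$, which they all know. Its vertex connectivity, minimum degree and diameter are $\kappa(\G)$, $\delta(\G)$ and $\diam(\G)$. The neighbors of $i$ form the set $\mathcal N_i$. A \emph{coalition} is a set $\A$ of at most $t$ agents, where $1\le t\le S-2$. The other agents are \emph{good}. Random choices are uniform and independent unless stated otherwise. Distance between probability laws is total variation distance.

\section{Problem Formulation}\label{s:model}

Agent $i$ holds an objective $f_i$ from an admissible set $\cF$. The agents seek
\begin{equation}\label{eq:prob}
x^*\in\operatorname*{argmin}_{x\in\X}\ \sum_{i=1}^S f_i(x),\qquad \X\subseteq\mathbb R^D .
\end{equation}

\begin{assumption}[Finite Precision]\label{as:fin}
The set $\cF$ is finite. A minimizer always exists, and a fixed rule breaks ties.
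\end{assumption}

Finiteness holds whenever the objectives are specified by datasets of bounded bit length. The exact minimizer then takes finitely many values and can be named by an index. So (\ref{eq:prob}) is a case of computing a function $F(z_1,\dots,z_S)$ on a finite domain, with $z_i$ held by agent $i$. We treat all such functions.

\begin{definition}[$r$-Exchange Protocol]
Each agent draws private coins from a finite set. The agents run $r$ synchronous rounds of secure messages along the edges of $\G$. Then all agents simultaneously publish one message each. The output is a function of the published messages.
\end{definition}

There is no trusted setup. Function sharing has this form with $r=1$, the published messages being the masked objectives.

\subsection{Adversary Model}
A coalition has unlimited computing power. Its \emph{view} consists of its members' inputs and coins, the secure messages they receive, and all published messages. Its members follow the protocol, except in Section~\ref{s:active}.

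\subsection{Privacy Definitions}
\begin{definition}[Privacy]\label{d:priv}
A protocol for $F$ is \emph{$t$-private with error $\varepsilon$} if two conditions hold. On every input $z$, it outputs $F(z)$ with probability at least $1-\varepsilon$. For every coalition $\A$, inputs $z,z'$ with $z_\A=z'_\A$ and $F(z)=F(z')$ give views at distance at most $\varepsilon$. The protocol is \emph{perfectly $t$-private} if $\varepsilon=0$.
\end{definition}

\subsubsection*{A Motivating Example}
\begin{example}
Take a triangle with $\A=\{1\}$ and $f_i(x)=(x-z_i)^4$. Function sharing exposes $f_2+f_3$ up to a constant. The coefficients of $x^3$ and $x^2$ give $z_2+z_3$ and $z_2^2+z_3^2$, so the adversary recovers the pooled data $\{z_2,z_3\}$. Definition~\ref{d:priv} permits it to learn only $x^*$. Theorem~\ref{th:main} shows that this is achievable here, and on every cycle. For $t=2$ on a $3$-connected cubic graph, the privacy theorem of \cite{GV} still applies, but the sum cannot be hidden (Theorem~\ref{th:leak}).
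\end{example}

\section{Privacy Preserving Algorithm}\label{s:alg}

Throughout this section, $\kappa(\G)>t$ and $S>2t$. Fix a finite field $\F$ with at least $2t+2$ elements, and distinct nonzero $\xi_1,\dots,\xi_{2t+1}\in\F$. Let $\lambda_k$ be the Lagrange coefficients, so that
\begin{equation}\label{eq:lag}
\textstyle\sum_k\lambda_kP(\xi_k)=P(0)\qquad\text{whenever }\deg P\le 2t .
\end{equation}
A \emph{sharing polynomial} for $a$ is a random polynomial of degree at most $t$ with constant term $a$. Its values at the $\xi_k$ are called \emph{shares}. Any $t$ shares are uniform, whatever $a$ is \cite{Shamir}.

We use function sharing to \emph{open a sum} $\sum_i y_i$ in a finite Abelian group. In the exchange, agent $i$ sends a fresh random $R_{i,j}$ to each neighbor $j$. It later publishes
\begin{equation}\label{eq:mask}
Y_i=y_i+\sum_{j\in\mathcal N_i}(R_{j,i}-R_{i,j}).
\end{equation}
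The term $y_i$ may depend on the other messages that $i$ receives. Agents with nothing to contribute use $y_i=0$. All sums are opened at the same time, so no term may depend on another opened sum.

\begin{definition}[Splitting]
A procedure \emph{splits} a value $g\in\F$ if it always ends with $g=\Phi+\sum_i\zeta_i$. Here the \emph{public part} $\Phi$ is a fixed function of the sums it opens. The \emph{remainder} $\zeta_i$ is known to agent $i$ before anything is published.
\end{definition}

Splittings of several values give a splitting of any fixed linear combination of them. The task is to split products.

\subsection{Splitting Products}

The first procedure is a form of Beaver's multiplication trick \cite{Beaver}. One of its two factors is made public.

\begin{proc}[Witnessed Product]\label{p:wit}
Agent $u$ knows $c$, and every member of a nonempty set $W$ of \emph{witnesses} knows $d$. Agent $u$ draws $(c_p)_{p\in W}$ subject to $\sum_pc_p=c$. Each witness $p$ draws $r_p$. The agents open $d$ and the sums $s_p=c_p+r_p$. The public part is $d\sum_ps_p$, and witness $p$ has remainder $-r_pd$.
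\end{proc}

Next, choose distinct $\theta_0,\dots,\theta_t\in\F$ with $\theta_k+\theta_l\ne0$ for $k\ne l$. The size of $\F$ allows this. Define
\[
M_{kk}=0,\qquad M_{kl}=\frac1{\theta_k+\theta_l}\ \ (k\ne l),\qquad Q(y)=\sum_{k<l}M_{kl}y_ky_l .
\]
In every characteristic,
\begin{equation}\label{eq:polar}
Q(y+y')=Q(y)+Q(y')+\langle My,y'\rangle .
\end{equation}

\begin{proc}[Remote Product]\label{p:remote}
Agent $u$ knows $a$ and agent $w$ knows $b$, possibly only after the exchange. If $u=w$, this agent takes $ab$ as its remainder. Otherwise fix $t+1$ internally disjoint paths
\[
P_k:\quad w=p_{k,0},\ p_{k,1},\ \dots,\ p_{k,\ell_k}=u\qquad(0\le k\le t),
\]
which exist by the theorem of Menger and Whitney \cite{Whitney}.
\begin{enumerate}
\item In the exchange, each $p_{k,h}$ with $h\ge1$ draws a pad $\rho_{k,h}\in\F$ and sends it to its neighbors on $P_k$. Write $\rho=(\rho_{k,\ell_k})_k$ for the vector of pads drawn by $u$.
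\item Agent $w$ draws $\sigma\in\F^{t+1}$ subject to $\sum_k\sigma_k=b$, and sets $\rho_{k,0}=\sigma_k$. Agent $u$ computes
\[c=a\mathbf 1+M\rho .\]
\item For $1\le h\le\ell_k$, put $d_{k,h}=\rho_{k,h-1}-\rho_{k,h}$. Split $c_kd_{k,h}$ by Procedure~\ref{p:wit}. The witness set is $\{w\}$ for $h=1$ and $\{p_{k,h-1},p_{k,h}\}$ for $h\ge2$.
\item Add these splittings. Put $d_k=\sum_hd_{k,h}$ and add $Q(d)$ to the public part. Agent $u$ adds $a\langle\mathbf 1,\rho\rangle+Q(\rho)$ to its remainder, and agent $w$ adds $-Q(\sigma)$.
\end{enumerate}
\end{proc}

\begin{remark}[Role of the Quadratic Form]
Two adjacent adversaries on $P_k$ learn $c_k$. With $M=0$, this would be $a$. But a coalition that spends two members on one path leaves one more path untouched. The matrix $M$ uses the pad of that path to hide $a$, and (\ref{eq:polar}) removes its effect on the result.
\end{remark}

Procedure~\ref{p:remote} protects $a$ and $b$ only if both endpoints are good. The next procedure removes this restriction. It is a two-dimensional version of the polynomial technique used for multiplication in \cite{BGW} and for combiners in \cite{PW}.

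\begin{proc}[Private Product, One Exchange]\label{p:one}
Assume $\delta(\G)\ge2t$. Give each agent a fixed ordered \emph{committee} consisting of itself and $2t$ of its neighbors. Agents $i$ and $j$ know $a$ and $b$ from the start, and have committees $(u_k)$ and $(w_l)$.
\begin{enumerate}
\item Agent $i$ draws a polynomial $A(X,Y)$, of degree at most $t$ in each variable, with $A(0,0)=a$. It sends the row $A(\xi_k,Y)$ to $u_k$. Agent $j$ draws $B$ likewise with $B(0,0)=b$, and sends the column $B(X,\xi_l)$ to $w_l$.
\item For each \emph{cell} $(k,l)$, agents $u_k$ and $w_l$ split $A(\xi_k,\xi_l)B(\xi_k,\xi_l)$ by Procedure~\ref{p:remote}. The splittings are added with weights $\lambda_k\lambda_l$.
\end{enumerate}
The pads of Procedure~\ref{p:remote} do not depend on its inputs, so both steps use the same exchange.
\end{proc}

\begin{proc}[Private Product, Two Exchanges]\label{p:two}
Agents $i$ and $j$ draw sharing polynomials for $a$ and $b$. They keep the shares $a_k,b_k$. Each agent $k\le 2t+1$ draws $\alpha_k,\beta_k$.
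\begin{enumerate}
\item The first exchange carries masks for the sums $\hat a_k=a_k+\alpha_k$ and $\hat b_k=b_k+\beta_k$. Each agent $p$ forms its masked terms $Y_{p,k}$ and $Y'_{p,k}$ for these sums by (\ref{eq:mask}).
\item In the second exchange, $p$ sends these terms to all its neighbors.
\item Split $\beta_kY_{p,k}$ and $\alpha_kY'_{p,k}$ by Procedure~\ref{p:wit}, with witness set $\{p\}\cup\mathcal N_p$. This opens all the masked terms. Combine the splittings according to
\begin{equation}\label{eq:two}
ab=\sum_k\lambda_k\Big(\hat a_k\hat b_k+\alpha_k\beta_k-\sum_{p\in\V}\big(\beta_kY_{p,k}+\alpha_kY'_{p,k}\big)\Big).
\end{equation}
Here $\hat a_k\hat b_k$ is public, and agent $k$ knows $\alpha_k\beta_k$.
\end{enumerate}
\end{proc}

\subsection{Reducing to Quadratic Maps}\label{s:red}

Reductions to degree two are known \cite{ABT18,LLW}. For completeness we include one, modeled on that of Lin, Liu and Wee \cite{LLW}. An \emph{arithmetic branching program} is a directed acyclic graph whose edges carry affine functions of the variables. It computes the sum, over all source-to-sink paths, of the products of the labels. Every function $\F^N\to\F$ is a polynomial, so it has such a program.

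\begin{fact}[Ishai and Kushilevitz \cite{IK}]\label{f:ik}
Let $g$ be computed by an arithmetic branching program over $\F$. There is a polynomial map $\hat g(z,\omega)$ of degree at most three, of size polynomial in that of the program, with two properties. The value $g(z)$ is efficiently computable from $\hat g(z,\omega)$. For a uniform vector $\omega$ over $\F$, the law of $\hat g(z,\omega)$ depends only on $g(z)$.
\end{fact}

Call a value \emph{jointly random} if it is the sum of one random element from each agent. Encode the inputs and outputs of $F$ as vectors over $\F$. Apply Fact~\ref{f:ik} to each output coordinate, with fresh jointly random $\omega$. This gives a cubic map $\hat F$, each variable of which is held by one agent.

Treat each occurrence of a cubic monomial $abc$ in $\hat F$ as follows. The holders of $b$ and $c$ draw fresh shares $b_k,c_k$ and keep them. Each agent $k\le2t+1$ draws $\beta_k,\gamma_k$ and computes $\pi_k=\beta_k\gamma_k$. With fresh jointly random $\omega_k,\omega'_k$, append the coordinates
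\begin{equation}\label{eq:aux}
\hat b_k=b_k+\beta_k,\quad \hat c_k=c_k+\gamma_k,\quad e_k=ac_k+\omega_k,\quad e'_k=a\beta_k+\omega'_k .
\end{equation}
Replace $abc$ by $\sum_k\lambda_k(a\pi_k-\hat b_k\omega_k+\hat c_k\omega'_k)$. The resulting map $H$ is quadratic in values that the agents compute before any communication.

\begin{algorithm}[h]
\caption{Private Computation of $F$}\label{alg}
\begin{algorithmic}[1]
\State Each agent computes its variables of $H$.
\State For each quadratic monomial of each coordinate of $H$, run an independent copy of Procedure~\ref{p:one} (one exchange) or Procedure~\ref{p:two} (two exchanges). All copies run in parallel.
\State For each coordinate of $H$, form a \emph{final sum}. The term of agent $i$ consists of its linear terms and its remainders, weighted by their coefficients.
\State Open all sums at once by (\ref{eq:mask}).
\State Add the public parts and constants to the final sums to obtain $H$. Decode $F$.
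\end{algorithmic}
\end{algorithm}

\begin{remark}[The Public Phase]
Decoding needs only the sum of the published vectors $Y_i$. Over a prime field, regard them as integer vectors. The agents can then run the iteration of \cite{GV} on the objectives $\|y-Y_i\|^2$, multiply the result by $S$, and round. All iterates are functions of public data.
\end{remark}

\section{Correctness and Privacy Results}\label{s:res}

\subsection{Correctness Analysis}

\begin{lemma}\label{l:corr}
Procedure~\ref{p:wit} splits $cd$, and Procedures~\ref{p:remote}--\ref{p:two} split $ab$. Algorithm~\ref{alg} always outputs $F(z)$.
\end{lemma}
\begin{proof}
In Procedure~\ref{p:wit}, $d\sum_ps_p-\sum_pr_pd=cd$. In Procedure~\ref{p:remote}, the differences telescope to $d=\sigma-\rho$. By (\ref{eq:polar}), Step 3 splits the total
\[
\langle c,d\rangle=ab-a\langle\mathbf 1,\rho\rangle+Q(\sigma)-Q(\rho)-Q(d),
\]
and Step 4 cancels everything except $ab$. For Procedure~\ref{p:one}, apply (\ref{eq:lag}) to $AB$ in each variable. In (\ref{eq:two}), the bracket equals $(\hat a_k-\alpha_k)(\hat b_k-\beta_k)=a_kb_k$, so (\ref{eq:lag}) applies again.

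The algorithm therefore obtains $H$. Expanding (\ref{eq:aux}) gives
\begin{equation}\label{eq:cubic}
ab_kc_k=(\hat b_ke_k-\hat c_ke'_k)+(a\pi_k-\hat b_k\omega_k+\hat c_k\omega'_k).
\end{equation}
Since $abc=\sum_k\lambda_kab_kc_k$, the value of $H$ determines that of $\hat F$, and hence $F(z)$.
\end{proof}

\subsection{Privacy Guarantees}

\begin{theorem}\label{th:main}
For $r=1$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\kappa(\G)>t$ and $\delta(\G)\ge2t$.
\item Every function on a finite domain has a perfectly $t$-private $r$-exchange protocol on $\G$. In particular, this holds for the minimizer in (\ref{eq:prob}) under Assumption~\ref{as:fin}.
\item Problem (\ref{eq:prob}) with $\X=[0,1]$ and $\cF=\{x^2,\ x^2-2Sx\}$ has a $t$-private $r$-exchange protocol on $\G$ with error $1/10$.
\end{enumerate}
For each $r\ge2$, the same holds with (i) replaced by ``$\kappa(\G)>t$ and $S>2t$''. In both cases, the number of field operations in (ii) is polynomial in $S$ and the total size of branching programs for the coordinates of $F$.
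\end{theorem}

Clearly (ii) implies (iii). We prove that (i) implies (ii) here, and that (iii) implies (i) in Section~\ref{s:loss}. Note that $\delta(\G)\ge2t$ implies $S>2t$. Fix a coalition $\A$. The first lemma is the finite-group form of \cite[Theorem 3]{GV}, and goes back to Chaum \cite{Chaum}.

\begin{lemma}\label{l:sum}
In (\ref{eq:mask}), fix the terms of the good agents and the masks on edges meeting $\A$. Then $(Y_i)_{i\notin\A}$ is uniform subject to its sum. That sum is determined by $\sum_{i\notin\A}y_i$ and the fixed masks.
\end{lemma}
\begin{proof}
The masks between good agents contribute through a homomorphism into the group of zero-sum vectors on $\V\setminus\A$. Since $\G-\A$ is connected, any group element can be moved from one good agent to another along a path. So the homomorphism is onto, and it maps uniform masks to a uniform zero-sum vector.
\end{proof}

The coalition knows its own terms. We may therefore replace the masks and published messages in its view by the opened sums.

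\begin{lemma}\label{l:wit}
In Procedure~\ref{p:wit}, suppose $u\notin\A$ and $W\not\subseteq\A$. Then the law of the coalition's view depends only on $d$.
\end{lemma}
\begin{proof}
Pick a good witness $q$. The values $(c_p)_{p\ne q}$ are uniform for every $c$. The sum $s_q$ is padded by $r_q$, which the coalition does not see.
\end{proof}

\begin{lemma}\label{l:remote}
In Procedure~\ref{p:remote}, suppose $u,w\notin\A$. Then the law of the coalition's view does not depend on $(a,b)$.
\end{lemma}
\begin{proof}
Assume $u\ne w$. Let $U$ index the paths with no member of $\A$, and $T$ the paths with at least two. The interiors of the paths are disjoint, so $t\ge|\A|\ge(t+1-|U|)+|T|$. Hence
\begin{equation}\label{eq:count}
|U|\ge|T|+1 .
\end{equation}
Consider the vector
\[
\Xi=\big((d_{k,h})_{k,h},\ (\sigma_k)_{k\notin U},\ (c_k)_{k\in T}\big).
\]
The coalition sees pads only on paths $k\notin U$. These pads are determined by $\Xi$, because $\rho_{k,h}=\sigma_k-\sum_{j\le h}d_{k,j}$. Given all pads and $\sigma$, the runs of Procedure~\ref{p:wit} are independent. A witness set on $P_k$ lies inside $\A$ only if $k\in T$. By Lemma~\ref{l:wit}, the view can thus be sampled from $\Xi$ alone. We show that $\Xi$ is uniform for every $(a,b)$.

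For fixed $\sigma$, the map from the pads to the differences $d_{k,h}$ is a bijection. So the differences are uniform and independent of $\sigma$. Since $U\ne\emptyset$, the vector $(\sigma_k)_{k\notin U}$ is uniform too. Condition on both. Then $(\sigma_l)_{l\in U}$ is uniform subject to a fixed sum. From $\rho=\sigma-d$ we get
\[
c_k=\text{constant}+\sum_{l\in U}\frac{\sigma_l}{\theta_k+\theta_l}\qquad(k\in T).
\]
It remains to show that these $|T|$ linear forms, together with $\sum_{l\in U}\sigma_l$, are linearly independent. Suppose that
\[
\gamma+\sum_{k\in T}\frac{\gamma_k}{\theta_k+X}
\]
vanishes at $X=\theta_l$ for all $l\in U$. Multiplying by $\prod_{k\in T}(\theta_k+X)$ gives a polynomial of degree at most $|T|$ with $|U|$ distinct roots. By (\ref{eq:count}), it is zero. Evaluating it at $-\theta_k$ gives $\gamma_k=0$, and then $\gamma=0$. So $(c_k)_{k\in T}$ is conditionally uniform.
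\end{proof}

\begin{lemma}\label{l:prod}
In Procedures~\ref{p:one} and \ref{p:two}, the law of the coalition's view depends only on those of $a,b$ that its members hold.
\end{lemma}
\begin{proof}
\emph{Procedure~\ref{p:one}.} Call a cell $(k,l)$ \emph{exposed} if $u_k\in\A$ or $w_l\in\A$. Condition on $A$ and $B$. The runs of Procedure~\ref{p:remote} are independent, and Lemma~\ref{l:remote} covers the unexposed cells. So the view can be sampled from the values of $A$ and $B$ on exposed cells, together with $A$ if $i\in\A$ and $B$ if $j\in\A$. Define
\begin{equation}\label{eq:Z}
Z_i(X)=\prod_{k:\,u_k\in\A}(1-X/\xi_k),\qquad Z_j(Y)=\prod_{l:\,w_l\in\A}(1-Y/\xi_l).
\end{equation}
The product $Z_iZ_j$ has degree at most $t$ in each variable. It equals $1$ at the origin and vanishes on exposed cells. Adding $(a'-a)Z_iZ_j$ is therefore a bijection from the choices of $A$ for $a$ to those for $a'$, and it preserves the exposed values. The same holds for $B$, which is drawn independently.

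\emph{Procedure~\ref{p:two}.} Every witness set has more than $t$ members, since $\delta(\G)\ge\kappa(\G)>t$. By Lemma~\ref{l:wit}, the view in Steps 2 and 3 can be sampled from the masked terms and $(\alpha_k,\beta_k)_{k\in\A}$. By Lemma~\ref{l:sum}, the masked terms can be sampled from the sums $\hat a_k,\hat b_k$ and the coalition's own data. For $k\notin\A$, these sums carry independent uniform pads. The others reveal at most $t$ shares of each factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, (i) $\Rightarrow$ (ii)]
First regard Algorithm~\ref{alg} as a protocol for $H$. Its procedures use independent coins. By Lemma~\ref{l:prod}, the view apart from the final sums has a law depending only on the coalition's variables. Each final sum is a coordinate of $H$ minus a function of the other opened sums. So the protocol for $H$ is perfectly $t$-private.

Next, suppose the agents locally prepare inputs to a function $F_2$ from their inputs $z$ and fresh coins. Say that $F_1$ \emph{reduces} to $F_2$ if the value of $F_2$ determines $F_1(z)$ and, for every $\A$, the joint law of this value and the coins of $\A$ depends only on $(z_\A,F_1(z))$. A perfectly private protocol for $F_2$ then gives one for $F_1$. Indeed, the coalition's view can be sampled from $z_\A$, those coins and the value of $F_2$.

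By Fact~\ref{f:ik}, $F$ reduces to $\hat F$, because jointly random values are uniform given the coalition's coins. Also $\hat F$ reduces to $H$. To see this, condition on the coalition's coins. The values $e_k,e'_k$ are uniform and independent of all the $\hat b_k,\hat c_k$. The latter are padded for $k\notin\A$, so they reveal at most $t$ shares of each fresh polynomial. Hence the law of the coordinates (\ref{eq:aux}) does not depend on the good agents' inputs to $\hat F$. By (\ref{eq:cubic}), these coordinates and the value of $\hat F$ determine the rest of $H$.

Each step of the construction increases the size polynomially.
\end{proof}

\begin{corollary}[Least Squares]\label{c:ls}
Let $\X=\mathbb R^D$ and $f_i(x)=x^TC_ix-2q_i^Tx$. Suppose that $C_i$ is symmetric positive definite and that all entries of $C_i,q_i$ are integers of absolute value at most $2^L$. Under the conditions of Theorem~\ref{th:main}, the exact minimizer can be computed with perfect $t$-privacy using $\mathrm{poly}(S,D,L)$ bits of communication.
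\end{corollary}
\begin{proof}
Put $C=\sum_iC_i$ and $q=\sum_iq_i$. The determinants in Cramer's rule for $x^*=C^{-1}q$ are at most $\Lambda=D!\,(S2^L)^D$ in absolute value. Work modulo a prime between $2\Lambda^2$ and $4\Lambda^2$. Then $C$ is invertible, and the residue of $x^*$ determines $x^*$ by rational reconstruction.

We randomize the system as in \cite{BB}. Agent $i$ draws an invertible matrix $G_i$, and we put $G=G_1\cdots G_S$. Given the coalition's matrices, $GC$ is a uniform invertible matrix, and $Gq=(GC)x^*$. So $x^*$ reduces to $(GC,Gq)$. These are iterated matrix products, whose entries have branching programs of polynomial size.
\end{proof}

\subsection{Active Adversaries}\label{s:active}

Now let the members of $\A$ send arbitrary messages. In each step they may first see the good agents' messages addressed to them or published. Each good agent outputs a value or $\bot$, computed from the published messages and its own coins.

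A protocol is \emph{$\varepsilon$-secure with abort} if it is correct with probability at least $1-\varepsilon$ when nobody deviates, and every strategy of every coalition has a simulator of the following kind. Given $z_\A$, the simulator chooses $z^*_\A$ and learns $y=F(z^*_\A,z_{\V\setminus\A})$. It then produces a view and assigns $y$ or $\bot$ to each good agent. For every $z$, the result must be within distance $\varepsilon$ of the real view and outputs.

We use two known results.

\begin{fact}[Bitansky, Erabelli, Garg and Ishai \cite{BEGI}]\label{f:are}
For every function $g(a,b)$ on a finite domain and every $\eta>0$, there are independently randomized maps $E_1,E_2$ into a finite Abelian group with two properties. The sum $E_1(a)+E_2(b)$ decodes to $g(a,b)$ with probability at least $1-\eta$. Its law is within $\eta$ of a law depending only on $g(a,b)$.
\end{fact}

\begin{fact}[Applebaum, Brakerski and Tsabary \cite{ABT19}]\label{f:abt}
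For every $m$-party function on a finite domain and every $\eta>0$, there is a protocol that is secure with statistical error $\eta$ against fewer than $m/2$ active corruptions, and has the following form. The parties locally prepare bits, make one call to a trusted functionality of degree two over $\F_2$, and decode locally.
\end{fact}

In Fact~\ref{f:abt} we may take the output of the call to be public, by adding a pad from its recipient to each private output.

\begin{theorem}\label{th:active}
Suppose $\kappa(\G)>t$ and $\delta(\G)\ge2t$. For every $\varepsilon>0$, every function on a finite domain has a one-exchange protocol on $\G$ that is $\varepsilon$-secure with abort.
\end{theorem}
\begin{proof}
\emph{Step 1: a protocol for a quadratic map $H$ over $\F_2$.} Take $\F$ of characteristic two, and an $\F_2$-linear map $\tau:\F\to\F_2$ with $\tau(1)=1$. Run Algorithm~\ref{alg} for $H$ with Procedure~\ref{p:one}, making three changes.
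\begin{itemize}
\item Each bit $a$ has one sharing polynomial $P_a$, whose shares $a_k$ are sent to its holder's committee. For each monomial $ab$, draw $A$ subject to $A(X,0)=P_a(X)$, and $B$ subject to $B(0,Y)=P_b(Y)$. Only the nonconstant coefficients of rows and columns are sent. Missing or malformed messages count as zeros. Thus, whatever the holders do, a good $u_k$ has a row $A_k(Y)$ of degree at most $t$ with $A_k(0)=a_k$. Likewise, a good $w_l$ has a column $B_l(X)$ with $B_l(0)=b_l$.
\item In cell $(k,l)$, the two agents draw remainders $\zeta,\zeta'$. In place of Procedure~\ref{p:remote}, they open the encoding from Fact~\ref{f:are} of the public part $\phi=A_k(\xi_l)B_l(\xi_k)-\zeta-\zeta'$.
\item The map $\tau$ is applied to each term of each final sum, and to the total public part.
\end{itemize}
If nobody deviates, the protocol is correct up to an error of $\eta$ per cell.

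\emph{Step 2: simulating the view from one value of $H$.} The coalition chooses its exchange messages without seeing any mask between good agents. So Lemma~\ref{l:sum} applies, and it suffices to simulate the exchange and the good agents' total in each sum.

Compare the real execution with the \emph{null execution}, in which all good bits are $0$. Couple them as follows, with $Z_i,Z_j$ as in (\ref{eq:Z}). If a good holder $i$ of $a$ uses $P_a$ and $A$ in the null execution, it uses $P_a+aZ_i$ and $A+aZ_i(X)Z_j(Y)$ in the real one. Treat second factors in the same way. These polynomials have the correct joint law. The coalition receives the same messages in both exchanges, so it sends the same messages.

In an exposed cell, a good participant has the same input in both executions, and we give it the same coins. In an unexposed cell, $\phi$ is uniform, and we take it equal in both executions. At a cost of $\eta$ per cell and execution, Fact~\ref{f:are} lets us sample the opened encoding from $\phi$ alone. The two remainders enter the good agents' total only through $\zeta+\zeta'=A_k(\xi_l)B_l(\xi_k)-\phi$.

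The executions now differ only in the final sums. A monomial $ab$ contributes $\tau(\Delta)$ to the difference, where $\Delta$ is the change in
\[
\sum_{(k,l)\text{ unexposed}}\lambda_k\lambda_lA_k(\xi_l)B_l(\xi_k).
\]
If both holders are in $\A$, then $\Delta=0$. If both are good, nothing changes on exposed cells, so we may sum over all cells and obtain $\Delta=ab$ from (\ref{eq:lag}). If $i\in\A$ and $j\notin\A$, then (\ref{eq:lag}) gives
\[
\Delta=b\sum_{k:\,u_k\notin\A}\lambda_kZ_i(\xi_k)\sum_l\lambda_lA_k(\xi_l)Z_j(\xi_l)=b\,\tilde a,
\qquad \tilde a=\sum_{k:\,u_k\notin\A}\lambda_kZ_i(\xi_k)\,a_k .
\]
The remaining case is symmetric. The value $\tilde a$ depends only on the shares that the coalition sent. It does not depend on the monomial or on the position of $a$ in it. Put $a^*=\tau(\tilde a)$. Since $b$ is a bit, $\tau(\Delta)=a^*b$.

Let $\mathbf a^*$ list these effective bits and $\mathbf b$ the good bits. Including linear terms, the final sums differ by exactly $H(\mathbf a^*,\mathbf b)-H(\mathbf a^*,\mathbf 0)$. The simulator runs the null execution, submits $\mathbf a^*$, learns $H(\mathbf a^*,\mathbf b)$, and adds this difference.

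\emph{Step 3: general functions.} We authenticate the output, following \cite{IKP}. Embed the range of $F$ in a finite field $\mathbb K$ with $|\mathbb K|\ge1/\eta$. Agent $i$ draws $\mu_i,\nu_i\in\mathbb K$. Let $F'$ output $y=F(z)$ and all the tags $\mu_iy+\nu_i$.

Apply Fact~\ref{f:abt} to $F'$ with $2S+1$ parties. Each agent plays two parties, one of which carries its input and key. Agent $1$ also plays an extra party with no input, and publishes that party's coins. Implement the quadratic call by Step 1. Every agent runs the extra party's decoder on the public data, obtaining a candidate $y'$ and tags. It outputs $y'$ if its own tag is valid, and $\bot$ otherwise.

Count the extra party as corrupt. At most $2t+1$ parties are then corrupt, and $2t+1<(2S+1)/2$ because $S\ge2t+1$. By Step 2 and Fact~\ref{f:abt}, the view can be simulated from one value of $F'$. In that value, the good agents' tags are uniform and independent of their $\mu_i$, so the simulator can draw them itself. The candidate and its tags are functions of the view. A good agent accepts a candidate $y'\ne y$ with probability at most $1/|\mathbb K|$. It accepts $y'=y$ exactly when its tag is unchanged, which the simulator can check.

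Finally, choose $\eta$ in Step 3 so that its total error is at most $\varepsilon/2$. This fixes $H$ and the number of cells. Then choose $\eta$ in Step 1 so that the remaining error is at most $\varepsilon/2$.
\end{proof}

\subsection{Loss of Privacy}\label{s:loss}

We return to passive coalitions. The degree condition comes from the following attack, an adaptation of the residual function attack of \cite{HLP}.

\paragraph{Replay.} Consider a one-exchange protocol and an agent $v$ of degree less than $2t$. Choose $\B\subseteq\mathcal N_v$ of size $\min(t,|\mathcal N_v|)$, and put $\A=\{v\}\cup(\mathcal N_v\setminus\B)$. Both sets are coalitions. Let $m$ denote the messages from $v$ to $\B$.

Suppose the input and coins of $v$ are replaced by others that produce the same $m$. The exchange messages of the other agents depend only on their own inputs and coins. So every agent outside $\A$ receives and publishes exactly what it did before. The coalition $\A$ can recompute its own published messages. It therefore obtains the output of the modified execution.

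\begin{proof}[Proof of Theorem~\ref{th:main}, (iii) $\Rightarrow$ (i)]
Write $f_i(x)=x^2-2Sz_ix$ with $z_i\in\{0,1\}$. The minimizer on $[0,1]$ is $\min(1,\sum_iz_i)$, the OR of the bits. Put $\varepsilon=1/10$.

\emph{Degree, for $r=1$.} Suppose $v$ has degree less than $2t$, and pick $w\in\B$. When $z_w=1$, the output does not depend on $z_v$. Privacy against $\B$ thus puts the laws of $m$ under $z_v=0$ and $z_v=1$ within distance $\varepsilon$. These laws do not depend on any other input.

Now let $z_v=1$, and let all other bits except $z_w$ be $0$. The coalition $\A$ draws coins for $v$ from their conditional law given input $0$ and the actual $m$. If $m$ is impossible under input $0$, it draws them arbitrarily. The new coins are independent of the other agents' coins, and within distance $\varepsilon$ of fresh ones. Replay with input $0$ therefore returns $z_w$ with probability at least $1-2\varepsilon$. So the views of $\A$ for the two values of $z_w$ are at distance at least $1-4\varepsilon>\varepsilon$. The true output is $1$ in both cases, a contradiction.

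\emph{Connectivity and majority, for any $r$.} This is the classical rectangle argument; cf.\ \cite{BGW,CK}. If $\kappa(\G)\le t$, some coalition separates the other agents into nonempty sets $\V_1,\V_2$ with no edge between them. Let $\omega$ be its view. If instead $S\le2t$, partition $\V$ into two nonempty coalitions $\V_1,\V_2$. Let $\omega$ consist of the messages between them and the published messages.

Give one agent in $\V_1$ the bit $a$, one in $\V_2$ the bit $b$, and all others $0$. Let $\mathsf P_{ab}$ be the law of $\omega$. A fixed $\omega$ imposes separate conditions on the independent coins of the two sides. Hence $\mathsf P_{ab}(\omega)$ is a product of a function of $(a,\omega)$ and a function of $(b,\omega)$, and
\[
\sum_\omega\sqrt{\mathsf P_{01}(\omega)\mathsf P_{10}(\omega)}=\sum_\omega\sqrt{\mathsf P_{00}(\omega)\mathsf P_{11}(\omega)} .
\]
In the first case, privacy puts $\mathsf P_{01}$ within $\varepsilon$ of $\mathsf P_{10}$. In the second, it puts both within $\varepsilon$ of $\mathsf P_{11}$. So the left side is at least $1-2\varepsilon=0.8$. The output is a function of $\omega$. Splitting the right side by the output and applying the Cauchy--Schwarz inequality bounds it by $2\sqrt\varepsilon<0.64$, a contradiction.
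\end{proof}

Replay also identifies what is lost below the degree threshold. The next theorem allows infinite $\cF$ and arbitrary sets of coins and messages. It assumes only the privacy notion of \cite{GV}: any view of a coalition that is possible for some admissible objectives of the good agents is possible for all admissible objectives with the same sum.

\begin{theorem}\label{th:leak}
Let $v$ have degree less than $2t$. Suppose a one-exchange protocol always outputs the minimizer and is private in this sense. Then some coalition containing $v$ can determine from its view the minimizer of $g+\sum_{i\ne v}f_i$ over $\X$, for every $g\in\cF$.
\end{theorem}
\begin{proof}
Take $\A,\B,m$ as in the replay. Since $S\ge t+2$, there is an agent $w\notin\B\cup\{v\}$. The assignments $(f_v,g)$ and $(g,f_v)$ to $(v,w)$ have the same sum. By privacy against $\B$, any $m$ that $v$ can send on input $f_v$ can also be sent on input $g$. The coalition $\A$ chooses coins that do so, and replays.
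\end{proof}

\begin{remark}[Exposure of the Aggregate]
Let $h=\sum_{i\ne v}f_i$ be convex and differentiable, and let $\X$ be convex with nonempty interior. Suppose $\cF$ contains $g_y(x)=\|x\|^2-2y^Tx$ for all $y$. An interior point $x$ minimizes $g_y+h$ exactly when $y=x+\nabla h(x)/2$. So the coalition obtains $h$ on $\X$ up to a constant, and with it the sum of the good agents' objectives. This is precisely the leak noted in \cite{GV}. For the finite class in Corollary~\ref{c:ls}, it suffices to take $y$ to be zero and the $D$ coordinate vectors.
\end{remark}

\section{Round Complexity}\label{s:rounds}

Consider an ordinary synchronous network, with secure links, no limit on message length and no public channel. Every agent must output $F(z)$. If $F$ depends on all inputs, this takes $\diam(\G)$ rounds even without privacy. The rectangle argument above shows that private computation of all functions still requires $\kappa(\G)>t$ and $S>2t$.

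\begin{theorem}\label{th:rounds}
If $\kappa(\G)>t$ and $S>2t$, every function on a finite domain can be computed with perfect $t$-privacy in $\diam(\G)+2$ rounds. If also $\delta(\G)\ge2t$, then $\diam(\G)+1$ rounds suffice. The constant $2$ cannot be lowered in general.
\end{theorem}
\begin{proof}
Run the protocol of Theorem~\ref{th:main} and flood the published messages. This gives both upper bounds.

For the lower bound, take $t=6$ and the Hoffman--Singleton graph. It has $50$ vertices, degree $7$, diameter $2$ and girth $5$. Its connectivity is $7$, because a connected strongly regular graph has connectivity equal to its degree \cite{BM}. Suppose OR has a perfectly $6$-private protocol with three rounds. Choose a path $v,h,w$ and put $\B=\mathcal N_v\setminus\{h\}$. As before, privacy against $\B$ makes the law of the first-round messages from $v$ to $\B$ independent of $z_v$.

Let $z_v=1$. The coalition $\{v,h,w\}$ redraws the coins of $v$ for input $0$, conditioned on those messages. After one round, the modified execution differs from the real one only at $v$ and $h$. After two rounds, it differs only at these agents and their neighbors. Since the girth is $5$, the only one of them adjacent to $w$ is $h$.

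The coalition can thus recompute the state of $h$ after two rounds and the state of $w$ after three. It obtains the modified output of $w$, which is the OR of the bits other than $z_v$. This contradicts privacy.
\end{proof}

\section{Conclusion}

One secure exchange between neighbors can hide everything except the learned model exactly when no coalition disconnects the network and every closed neighborhood has an honest majority. If only the first condition holds, function sharing still protects the individual objectives, and its exposure of their sum is unavoidable. A second exchange already achieves perfect privacy for all functions wherever any number of exchanges can.

The stronger guarantee has costs. The agents must know the graph, and their messages are longer than in function sharing. The length is polynomial for least squares and for branching programs, but may be exponential for an arbitrary finite class of objectives. Against active adversaries, our guarantee is statistical and permits aborts.

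\end{document}
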